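\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem*{thA}{Theorem A}
\newtheorem*{thB}{Theorem B}
\newtheorem*{thC}{Theorem C}
\newtheorem*{thD}{Theorem D}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{example}[theo]{Example}
\newtheorem{rem}[theo]{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bT}{\mathbb T}
\newcommand{\cC}{\mathscr C}
\newcommand{\cE}{\mathscr E}
\newcommand{\cF}{\mathscr F}
\newcommand{\cK}{\mathscr K}
\newcommand{\cL}{\mathscr L}
\newcommand{\cN}{\mathscr N}
\newcommand{\cQ}{\mathscr Q}
\newcommand{\cU}{\mathscr U}
\newcommand{\fg}{\mathfrak g}
\newcommand{\p}{\partial}
\newcommand{\ve}{\varepsilon}
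\newcommand{\reg}{\mathrm{reg}}
\DeclareMathOperator{\Att}{Att}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\title[Barriers and the Chow--Rashevski\u\i\ theorem]{Barriers and a Chow--Rashevski\u\i\ theorem for tame control systems with drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B03, 93B05, 34H05, 03C64}
\keywords{Non-affine control systems; Chow--Rashevski\u\i\ Theorem; Lie saturate; Kalman criterion; o-minimal structures}

\begin{document}

\begin{abstract}
We study control systems $\dot q=f(t,q,w)$ which are real analytic in $(t,q)$ and depend on the control in a tame (o-minimal) way, for instance polynomially. A \emph{barrier} is a piece of real analytic hypersurface of the space-time along which all velocities point weakly to one side. Under the strong accessibility rank condition, we prove that the flow of a $C^1$ vector field can be shadowed by solutions if and only if the field respects all barriers. This determines the local Lie saturate of the system at every point, singular points included. It follows that any two states of any connected open set can be joined inside that set, in any prescribed time interval, if and only if the rank condition holds and each barrier lies in a time slice. There is no restriction on the number of controls or on the depth of the brackets, and tameness cannot be dropped. For polynomial systems with rational data the criterion is decidable. By iteration we obtain a sufficient condition for the global controllability of polynomial systems, which is Kalman's condition in the linear case. As an application, the Chaplygin sleigh, steered by the unrestricted velocity of a moving mass, can approximate every continuous curve of its seven-dimensional state space.
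\end{abstract}
\maketitle

\section{Introduction}

When the solutions of a control system can be travelled in both directions, controllability is settled by the Chow--Rashevski\u\i\ Theorem: if the Lie brackets span all tangent spaces, any two points of a connected open set can be joined without leaving it. A drift, or a non-linear dependence on the controls, destroys this reversibility. Giannotti, Spiro and Zoppello \cite{GSZ1} isolate the difficulty for general real analytic systems. They produce attainable points by flows of vector fields in a \emph{secondary distribution}, but these flows must be composed in a prescribed order. They give two sufficient conditions, for brackets of depth one and two, under which the order is harmless. In \cite[\S 8]{GSZ1} they propose two routes to global results. The first is to show that the reachable sets fill the state space, using lower bounds for the balls they contain. The second is to extend Kalman's global criterion by means of nilpotent groups of transformations.

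In this paper we determine exactly when the conclusion of the Chow--Rashevski\u\i\ Theorem survives, for all real analytic systems with a tame dependence on the controls. The answer comes from a duality theorem. It says that the only reason why such a system cannot follow a vector field, apart from the failure of the rank condition, is a small real analytic hypersurface which can be crossed in one direction only. The same duality gives results along both routes above.

\smallskip
Let us fix the setting. Consider a system
\begin{equation}\label{system}
\dot q=f(t,q,w),\qquad q\in\cQ=\bR^n,\quad w\in\cK\subset\bR^m,
\end{equation}
in which each $f(\cdot,\cdot,w)$ is real analytic. Controls are always piecewise constant. The graphs of the solutions in the space-time $\cN=\bR\times\cQ$ are concatenations of integral curves of the vector fields
\[
\bT_w=\frac{\p}{\p t}+f^i(t,q,w)\frac{\p}{\p q^i},\qquad w\in\cK .
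\]
The system satisfies the \emph{rank condition} if these fields and their iterated brackets span every tangent space of $\cN$. This is the strong accessibility condition of \cite{SJ}.

The system is \emph{tame} if every point of $\cN$ has a neighbourhood $B$ such that $f|_{B\times\cK}$ is definable in the o-minimal structure $\bR_{\mathrm{an},\exp}$ (see \S\ref{tame}). The main example is a polynomial in $w$ with arbitrary real analytic coefficients in $(t,q)$, with $\cK$ semialgebraic.

A \emph{barrier} is a connected real analytic hypersurface $\Sigma\subset\cN$, with a continuous nowhere vanishing conormal field $\nu$, such that
\begin{equation}\label{barrier}
\nu(\bT_w)\geq0\quad\text{along }\Sigma,\ \text{for all }w\in\cK .
\end{equation}
A barrier need not be closed and may be arbitrarily small. It is \emph{trivial} if it lies in a time slice $\{t=\text{const.}\}$.

A continuous curve $c$ in $\cN$ is \emph{shadowed} by the system if, for all $s_0<s_1$ and every neighbourhood $\cU$ of $c([s_0,s_1])$, there are graphs of solutions in $\cU$ which start at $c(s_0)$ and end arbitrarily close to $c(s_1)$. The curve may have arcs on which $t$ is constant, like the graph completions of \cite{BR}. A vector field is \emph{admissible} if all its integral curves are shadowed. The admissible fields form a local version of the Lie saturate of Jurdjevic and Kupka \cite{JK1}.

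The classical way of producing such fields is to alternate convex hulls and brackets. We do this pointwise, setting
\begin{equation}\label{rounds}
\cE_0=0,\qquad \cC_k=\overline{\cone\{\bT_w:w\in\cK\}+\cE_k},\qquad \cE_{k+1}=\Lie\big(\cC_k\cap(-\cC_k)\big),
\end{equation}
where $\cone$ denotes the generated convex cone. Our first result says that this procedure misses nothing on an open dense set, and it identifies what must be checked elsewhere.

\begin{thA}
Assume that \eqref{system} is tame and satisfies the rank condition.
\begin{enumerate}[label=\rm(\arabic*),leftmargin=22pt]
\item A $C^1$ vector field $Z$ on $\cN$ is admissible if and only if $\nu(Z)\geq0$ along every barrier $(\Sigma,\nu)$.
\item On an open dense set $\cN_\reg$ the procedure \eqref{rounds} is well defined and stabilises, after at most $n$ rounds, at a cone field $\cC$ and an involutive distribution $\cE$. There is a locally finite family of barriers, called \emph{walls}, such that $Z$ is admissible if and only if $Z\in\cC$ on $\cN_\reg$ and $\nu(Z)\geq0$ along every wall.
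\item A continuous curve in $\cN_\reg$ is shadowed if and only if every local real analytic function $h$ with $\bT_w(h)\geq0$ for all $w$ is non-decreasing along it.
\end{enumerate}
\end{thA}

The content of (1) is the existence of an \emph{analytic} obstruction whenever there is an obstruction at all. The natural candidate would be the boundary of an attainable set, but attainable sets need not even be subanalytic \cite{LS}. Theorem A leads to the following form of the Chow--Rashevski\u\i\ Theorem.

\begin{thB}
For a tame system \eqref{system} the following are equivalent.
\begin{enumerate}[label=\rm(\arabic*),leftmargin=22pt]
\item For every connected open set $\Omega\subset\cQ$, all $q_o,q_1\in\Omega$ and all $t_o<t_1$, there is a solution $q:[t_o,t_1]\to\Omega$ from $q_o$ to $q_1$.
\item Every continuous curve $[t_o,t_1]\to\cQ$ is a uniform limit of solutions with the same endpoints.
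\item For every $(t_o,q_o)\in\cN$ and every open neighbourhood $\Omega$ of $q_o$ one has $\limsup_{T\to0^+}r(T)/T=\infty$. Here $r(T)\geq 0$ is the radius of the largest open ball centred at $q_o$ whose points can be reached from $(t_o,q_o)$ at time $t_o+T$ without leaving $\Omega$.
\item The rank condition holds and all barriers are trivial.
\item The rank condition holds, $\cE=\ker dt$ on $\cN_\reg$, and all walls are trivial.
\end{enumerate}
\end{thB}

The implication (3)$\Rightarrow$(1) follows the first route of \cite[\S 8]{GSZ1}. Any superlinear lower bound for the radii, with no uniformity in the point, forces the reachable sets to be everything.

For the second route, let $\fg$ be a finite-dimensional Lie algebra of complete vector fields on $\cQ$ whose time-one flows $\Phi^Y_1(q)$ are polynomial in $(Y,q)$. Examples are the constant fields and, more generally, the generators of a polynomial action of a simply connected nilpotent group. Define the \emph{Kalman flag} $\fg_0\subset\fg_1\subset\ldots$ by $\fg_0=0$ and
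\begin{equation}\label{flag}
\begin{split}
\cF_j&=\{(\Phi^Y_1)_*\bT_w:\ Y\in\fg_j,\ w\in\cK\},\\
\fg_{j+1}&=\{Y\in\fg:\ Y\text{ is tangent to every barrier of the family }\cF_j\}.
\end{split}
\end{equation}
The flag becomes stationary at a subalgebra $\fg_\infty$.

\begin{thC}
Let $f$ be polynomial in $(q,w)$, with coefficients real analytic in $t$, let $\cK$ be semialgebraic, and assume the rank condition. If $\fg_\infty$ spans every tangent space of $\cQ$, then any two states can be joined in any prescribed time interval. When $\fg$ is the algebra of constant fields, the converse holds for the systems $\dot q=Aq+Bw$, $w\in\bR^m$, and whenever $\dim\fg_\infty\geq n-1$.
\end{thC}

These conditions can be tested in finitely many steps.

\begin{thD}
There is an algorithm which, given a polynomial $f$ with rational coefficients and an open semialgebraic set $\cK$ defined over $\bQ$, decides whether the properties of Theorem B hold. Under the rank condition, it also decides whether a polynomial vector field with rational coefficients is admissible, and it computes the Kalman flag in the algebra of constant fields.
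\end{thD}

Enlarging a system by convex combinations, brackets and conjugations is a classical source of \emph{sufficient} conditions. It was developed by Hirschorn \cite{Hi}, Kunita \cite{Ku}, Jurdjevic and Kupka \cite{JK1,JK2}, and Agrachev and Sarychev \cite{ASa}. A recent criterion of this kind for control-affine systems is due to Beauchard and Pozzoli \cite{BP}. For systems linear in the controls, the approximation of arbitrary curves is treated in \cite{Li}.

The closest \emph{converse} results known to us concern homogeneous situations. Agrachev \cite{Ag} describes the extensions that are valid for all control-affine systems at once. The theory of Lie wedges \cite{HHL,La} treats invariant families on Lie groups and fields of cones with integrable edge, and the separation argument in Proposition \ref{localduality}(ii) is the one used there. Smooth boundaries of reachable sets were studied by Hunt \cite{Hu}, and the word ``barrier'' is borrowed from Isaacs \cite{Is}. Our use of normals to closed sets follows Bony \cite{Bo}. We add two steps: tameness puts an arbitrary system in the situation of an integrable edge on an open dense set, and the remaining points obstruct only through walls. To our knowledge, no necessary and sufficient condition for the properties of Theorem B was available for general non-affine systems.

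Two limits should be kept in mind. The properties of Theorem B are much stronger than the openness of the reachable sets, and they require unbounded velocities. Theorem A and the free-time Corollary \ref{freetime} cover bounded velocities as well. Moreover, we localise the state but not the control, so we do not characterise the individual \emph{good points} of \cite{GSZ1}.

\smallskip
The paper has three parts. Part I (\S\ref{prelim}) recasts shadowing in terms of closed invariant sets. Part II (\S\S\ref{cones}--\ref{duality}) constructs the cone $\cC$ and the walls, and proves Theorem A. Part III contains the proofs of Theorems B, C and D (\S\S\ref{chow}--\ref{kalman}) and the application to the Chaplygin sleigh (\S\ref{applications}). Two technical lemmas are proved in the appendices.

\bigskip
\centerline{\large\it PART I}

\section{Tame families, future sets and barriers}\label{prelim}

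In Parts I and II, $\cN$ is any real analytic manifold of dimension $N\geq1$ and $\cF=\{X_w\}_{w\in\cK}$, $\emptyset\ne\cK\subset\bR^m$, is a family of real analytic vector fields. The system \eqref{system} is the case $X_w=\bT_w$. Barriers, shadowed curves and admissible fields of $\cF$ are defined as in the Introduction, with $X_w$ in place of $\bT_w$. The flow of a vector field $Z$ is denoted by $\Phi^Z_s$.

\subsection{Tame families}\label{tame}
A set or a map is \emph{definable} if it is described by a first-order formula built from real polynomials, the exponential function and restrictions of real analytic functions to compact cubes. Closures, interiors and derivatives of definable objects are definable. We use the following standard facts \cite{vdD,DM}.
\begin{enumerate}[label=(O\arabic*),leftmargin=30pt]
\item A definable set is a finite disjoint union of definable real analytic cells, which can be chosen so that a given definable map is real analytic on each of them. If $S\neq\emptyset$ is definable, then $\dim(\overline S\setminus S)<\dim S$.
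\item In a definable family of sets, the number of connected components is bounded. A definable family of non-empty sets has a definable selection.
\item Let $B\subset\bR^N$ be open. A bounded definable function $g(x,v)$ on $B\times D$ which is continuous in $v$ is jointly continuous on $B'\times D$, for some open dense definable $B'\subset B$ \cite[Ch.~6, \S2]{vdD}.
\end{enumerate}

\begin{definition}
A \emph{tame chart} for $\cF$ is a real analytic chart onto an open box $B\subset\bR^N$ in which the map $B\times\cK\to\bR^N$, $(x,w)\mapsto X_w(x)$, is definable. The family is \emph{tame} if $\cN$ is covered by tame charts.
\end{definition}

Finite families are tame. So is any family $X_w=\sum_{j=1}^p\varphi_j(w)Y_j$ with real analytic fields $Y_j$ and definable functions $\varphi_j$ on $\cK$.

\subsection{Attainable sets and future sets}
For $\cU\subset\cN$ open and $x\in\cU$, let $\Att_\cU(x)$ be the set of points that can be reached from $x$ by finite concatenations of forward integral arcs of fields of $\cF$, contained in $\cU$. The family is \emph{bracket generating} if its Lie algebra spans every tangent space. We need two classical theorems (see also \cite[Ch.~5 and 8]{AS}).
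\begin{itemize}[leftmargin=15pt]
\item \emph{Nagano's Theorem} \cite{Na}. The manifold $\cN$ is partitioned into connected immersed real analytic submanifolds, the \emph{leaves}, whose tangent spaces are the values of the Lie algebra of $\cF$. A small embedded open piece of a leaf is called a \emph{plaque}.
\item \emph{Krener's Theorem} \cite{Kr}. If $\cF$ is bracket generating, every set $\Att_\cU(x)$ has non-empty interior. The same then holds for $-\cF$.
\end{itemize}

\begin{definition}
Let $A$ be a relatively closed subset of an open set $\cU$. It is \emph{invariant} under a vector field if every forward integral arc in $\cU$ which starts in $A$ stays in $A$. It is a \emph{future set in $\cU$} if it is invariant under all $X_w$. A \emph{normal} to $A$ at $x\in A$ is a covector $dh|_x$, where $h$ is smooth and $h|_A$ has a local minimum at $x$.
\end{definition}

Invariance is a local property. The intersection of a future set with a smaller open set is a future set in it. If $\cF$ is bracket generating, Krener's Theorem applied to small neighbourhoods shows that
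\begin{equation}\label{fat}
\text{every future set is the relative closure of its interior.}
\end{equation}

\begin{lem}\label{shadow}
A continuous curve $c$ is shadowed if and only if it never leaves a future set, that is, if and only if $c(s_0)\in A$ implies $c(s_1)\in A$ whenever $s_0<s_1$ and $A$ is a future set in an open set $\cU\supset c([s_0,s_1])$. In particular, a $C^1$ vector field is admissible if and only if all future sets are invariant under it.
\end{lem}

\begin{proof}
By the continuous dependence of flows on initial data, the closure of $\Att_\cU(x)$ in $\cU$ is a future set. It is contained in every future set in $\cU$ which contains $x$.
\end{proof}

The next lemma is due to Bony and Brezis \cite{Bo,Br}. We recall its short proof.

\begin{lem}\label{bony}
Let $A\subset\cU$ be relatively closed.
\begin{enumerate}[label=\rm(\roman*),leftmargin=22pt]
\item $A$ is invariant under a $C^1$ field $Z$ if and only if $\nu(Z)\geq0$ for all normals $\nu$ to $A$.
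\item If all normals to $A$ vanish on two smooth fields $Y_1,Y_2$, they vanish on $[Y_1,Y_2]$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Necessity follows by differentiating $h(\Phi^Z_s(x))$ at $s=0$. Conversely, take in a chart a short integral arc $c$ starting in $A$. Let $\rho(s)=\dist(c(s),A)$ and let $a\in A$ be a point nearest to $c(s)$. Then $a-c(s)$ is a normal at $a$. Hence the upper right derivative of $\rho^2$ is at most
\[
2\langle c-a,Z(c)\rangle\leq2\langle c-a,Z(c)-Z(a)\rangle\leq2L\rho^2,
\]
where $L$ is a Lipschitz constant of $Z$. So $\rho\equiv0$.

(ii) By (i), $A$ is invariant under $\pm Y_1$ and $\pm Y_2$. For $x\in A$, the commutators of their flows give two curves $x\pm s^2[Y_1,Y_2](x)+o(s^2)$ in $A$. Hence every normal at $x$ vanishes on the bracket.
\end{proof}

\subsection{Barriers}
Near any of its points, a barrier has the form $\{h=0\}$, with $h$ real analytic and $dh$ a positive multiple of $\nu$. The non-zero normals to $\{h\geq0\}$ are the positive multiples of $dh$ along $\{h=0\}$. By Lemma \ref{bony}, \emph{the positive side $\{h\geq0\}$ of a barrier is locally a future set}. A plaque is also a future set, in any open set in which it is closed. We are going to show that, for tame families, these two kinds of future sets already determine the admissible fields.

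\bigskip
\centerline{\large\it PART II}

\section{The saturated cone and the walls}\label{cones}

\subsection{Regular points}
The \emph{edge} of a closed convex cone $C$ is the subspace $C\cap(-C)$. Put $\cE_0=0$ and, at each point,
\[
\cC_k=\overline{\cone\{X_w:w\in\cK\}+\cE_k},\qquad\cL_k=\cC_k\cap(-\cC_k).
\]
On any open set where $\cL_k$ is a real analytic distribution of constant rank, let $\cE_{k+1}$ be spanned by its local sections and their iterated brackets.

\begin{definition}\label{regular}
A point is \emph{regular} if it has a connected coordinate neighbourhood on which:
\begin{enumerate}[label=(R\arabic*),leftmargin=30pt]
\item $\cL_k$ and $\cE_{k+1}$, $0\leq k\leq N$, are real analytic distributions of constant rank;
\item the cone field $\cC:=\cC_N$ satisfies, for some constant $L$,
\[
\dist\big(v,\cC(x')\big)\leq L\,|v|\,|x-x'|\qquad\text{for all }x,x'\text{ and }v\in\cC(x).
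\]
\end{enumerate}
The open set of regular points is denoted by $\cN_\reg$. On it, $\cC$ is called the \emph{saturated cone} and $\cE:=\cE_N$ the \emph{saturated distribution}.
\end{definition}

Locally, (R2) does not depend on the coordinates. We have $\cE_k\subset\cL_k\subset\cE_{k+1}$, and the sequence is stationary as soon as $\cE_{k+1}=\cE_k$. Counting ranks gives $\cE_{N+1}=\cE_N$. Therefore \emph{$\cE$ is involutive and it is the edge of $\cC$}.

For the system \eqref{system}, induction gives $\cC_k\subset\{dt\geq0\}$ and $\cE_k\subset\ker dt$, because $\ker dt$ is involutive. So the sequence stabilises after at most $n$ rounds.

\begin{example}\label{manyrounds}
The number of rounds has no bound independent of $n$. On $\bR^{2r+1}$ take $X=\p_x$, $Y_i=\p_{y_i}+x\p_{z_i}$, $Z_i=\p_{z_i}=[X,Y_i]$ and
\[
\bT_w=\p_t+w^{2r+3}X+\sum_{i=1}^r\big(w^{2i+1}Y_i+w^{2i}Z_i\big),\qquad w\in\bR .
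\]
The edge $\cL_k$ is the common kernel of the covectors $\nu$ which vanish on $\cE_k$ and make the polynomial $w\mapsto\nu(\bT_w)$ non-negative. Hence $\cL_0=\langle X,Y_r\rangle$ and $\cE_1=\langle X,Y_r,Z_r\rangle$. Each further round adds one pair $Y_i,Z_i$, and $\ker dt$ is reached after exactly $r$ rounds.
\end{example}

Tameness enters through the following lemma, which is proved in Appendix \ref{appA}.

\begin{lem}\label{generic}
Every tame chart $B$ contains an open dense definable set $B_o$ of regular points.
\end{lem}

\subsection{Duality at the regular points}

\begin{prop}\label{localduality}
Let $x$ be a regular point.
\begin{enumerate}[label=\rm(\roman*),leftmargin=22pt]
\item Every normal at $x$ to a future set is non-negative on $\cC(x)$.
\item Let $(y,z)$ be real analytic coordinates near $x$ with $\cE=\ker dy$, and let $v\in T_x\cN\setminus\cC(x)$. Then there is a linear function $h=\xi(y)$ such that $dh(v)<0$ and, on a neighbourhood of $x$, $X_w(h)\geq0$ for all $w\in\cK$.
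\end{enumerate}
\end{prop}

\begin{proof}
(i) Restrict the future set to a neighbourhood of $x$ as in Definition \ref{regular}. We show by induction on $k$ that all its normals, at all its points, vanish on $\cE_k$. This is trivial for $k=0$. Assume it for $k$. By Lemma \ref{bony}(i) the normals are non-negative on the $X_w$, hence on $\cC_k$. They therefore vanish on the edge $\cL_k$. By repeated use of Lemma \ref{bony}(ii) they vanish on $\cE_{k+1}$. For $k=N$ we obtain the claim.

(ii) Such coordinates exist by the Frobenius Theorem. Since $\cE$ is the edge of $\cC$, each $\widehat\cC(x'):=dy(\cC(x'))$ is a closed convex cone containing no line, and $dy(v)\notin\widehat\cC(x)$. By separation there is a linear form $\xi$, non-negative on $\widehat\cC(x)$, with $\xi(dy(v))<0$. The dual of a closed convex cone containing no line has non-empty interior. After a small change of $\xi$ we may thus assume that $\xi(u)\geq\delta|u|$ on $\widehat\cC(x)$, for some $\delta>0$. By (R2), $\xi$ is then non-negative on $\widehat\cC(x')$ for all $x'$ near $x$. These cones contain the vectors $dy(X_w(x'))$.
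\end{proof}

\subsection{The walls}\label{walls}
Let $\cF$ be tame. Fix a locally finite atlas of tame charts and, in each chart $B$, a set $B_o$ as in Lemma \ref{generic}. The set $S=B\setminus B_o$ is definable and has dimension less than $N$. By (O1) we can write
\[
S=S'\cup S'',
\]
where $S'$ is a definable co-orientable real analytic hypersurface, open in $S$, and $S''$ is a finite union of real analytic submanifolds of dimension at most $N-2$. Indeed, decompose $S$ into cells, remove from each cell of dimension $N-1$ the closures of the other cells, and let $S'$ be the union of what remains.

\begin{definition}
Let $\nu$ be a continuous unit conormal field of $S'$. The \emph{walls} in $B$ are the connected components of the interiors, relative to $S'$, of the two sets
\[
\{x\in S':\ \pm\nu_x(X_w)\geq0\ \text{for all }w\in\cK\},
\]
co-oriented by $\pm\nu$ respectively.
\end{definition}

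Each wall is a barrier. The two sets are definable, so each chart contains finitely many walls. The walls depend on the choices made, but the results below hold for any choice.

\begin{example}
The system $\dot q=1+qw$, with $q,w\in\bR$, satisfies the rank condition. We have $\cN_\reg=\{q\neq0\}$ and $\cE=\ker dt$. The line $\{q=0\}$ is a barrier, so $-\p_q$ is not admissible, although it belongs to $\cC$ at all regular points. Hence the walls cannot be omitted from Theorem A.
\end{example}

\section{The barriers determine the admissible fields}\label{duality}

\subsection{Vector fields}
The next theorem gives parts (1) and (2) of Theorem A.

\begin{theo}\label{main}
Let $\cF$ be tame and bracket generating. For a $C^1$ vector field $Z$ on $\cN$ the following are equivalent:
\begin{enumerate}[label=\rm(\alph*),leftmargin=22pt]
\item $Z$ is admissible;
\item $\nu(Z)\geq0$ along every barrier;
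\item $Z\in\cC$ on $\cN_\reg$, and $\nu(Z)\geq0$ along every wall;
\item $Z\in\cC$ on each of the sets $B_o$, and $\nu(Z)\geq0$ along every wall.
\end{enumerate}
\end{theo}

\begin{proof}
The positive side of a barrier is locally a future set, so (a) implies (b) by Lemmas \ref{shadow} and \ref{bony}.

Assume (b). If $Z(x)\notin\cC(x)$ at a regular point, Proposition \ref{localduality}(ii) gives a function $h$ whose level set through $x$ is, near $x$, a barrier with $dh(Z(x))<0$. This is excluded, so (c) holds. Clearly (c) implies (d).

Assume (d), and suppose that a future set $A$ in some $\cU$ is not invariant under $Z$. Invariance being local, we may assume that $\cU$ lies in a chart $B$ of the atlas. By Proposition \ref{localduality}(i) and Lemma \ref{bony}(i),
\begin{equation}\label{inside}
A\cap B_o\ \text{is invariant under $Z$ in}\ \cU\cap B_o .
\end{equation}

\emph{Step 1: a generic arc which leaves $A$.} Some integral arc $\sigma\mapsto\Phi^Z_\sigma(x)$, $0\leq\sigma\leq s$, lies in $\cU$, starts in $A$ and ends outside $A$. By \eqref{fat} and the closedness of $A$, the same holds for all $x$ in a non-empty open subset $O$ of the interior of $A$. After shrinking $O$, the map $\Psi(x,\sigma)=\Phi^Z_\sigma(x)$ is a $C^1$ submersion from $O\times(-\ve,s+\ve)$ into $\cU$.

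Let $P$ be either $S'$ or one of the manifolds forming $S''$. Then $\Psi^{-1}(P)$ is a $C^1$ manifold of dimension $\dim P+1\leq N$. In this range of dimensions Sard's Theorem holds for $C^1$ maps. So the critical values of the projection $\Psi^{-1}(P)\to O$ form a null set. This set is $\sigma$-compact, hence meagre. If $x$ is not a critical value for any $P$, the arc issuing from $x$ misses $S''$ and is transversal to $S'$.

The relative boundary $\p A$ of the closed set $A$ is nowhere dense. Hence the points $x\in O$ with $\Phi^Z_\sigma(x)\in\p A$ for some rational $\sigma\in[0,s]$ also form a meagre set. By Baire's Theorem we can choose $x\in O$ outside all these meagre sets. Put $c(\sigma)=\Phi^Z_\sigma(x)$.

\emph{Step 2: the exit point lies on a wall.} Let $\sigma_o\in(0,s)$ be the largest number with $c([0,\sigma_o])\subset A$, and let $x_o=c(\sigma_o)$. By \eqref{inside}, $x_o\notin B_o$. So $x_o\in S'$ and $Z$ is transversal to $S'$ at $x_o$.

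Since $S'$ is open in $S$, the flow of $Z$ identifies a neighbourhood of $x_o$ in $\cU$ with a product $\Sigma\times(-\delta,\delta)$ which meets $S$ exactly in $\Sigma\times\{0\}$. Here $\Sigma$ is a neighbourhood of $x_o$ in $S'$. There are $\delta_1,\delta_2\in(0,\delta)$ such that $c(\sigma_o-\delta_1)$ is interior to $A$ and $c(\sigma_o+\delta_2)\notin A$. For the first, take $\sigma_o-\delta_1$ positive and rational. For the second, use the maximality of $\sigma_o$. After shrinking $\Sigma$,
\[
\Sigma\times\{-\delta_1\}\subset A,\qquad(\Sigma\times\{\delta_2\})\cap A=\emptyset .
\]
By \eqref{inside}, the first relation gives $\Sigma\times[-\delta_1,0)\subset A$, and the second shows that $\Sigma\times(0,\delta_2]$ does not meet $A$. As $A$ is closed,
\[
A\cap\big(\Sigma\times(-\delta_1,\delta_2)\big)=\Sigma\times(-\delta_1,0].
\]
Thus, near $x_o$, the set $A$ is one closed side of the real analytic hypersurface $\Sigma$. The conormal $\nu$ pointing into $A$ is a normal to $A$ at every point of $\Sigma$, so $\nu(X_w)\geq0$ on $\Sigma$ for all $w$. Hence $x_o$ lies on a wall with co-orientation $\nu$. But $\nu(Z(x_o))<0$, which contradicts (d). So all future sets are invariant under $Z$, and (a) follows from Lemma \ref{shadow}.
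\end{proof}

The hypothesis on the brackets can be removed by working on each leaf.

\begin{cor}\label{leaves}
Let $\cF$ be any tame family. A $C^1$ field $Z$ is admissible if and only if it is tangent to all leaves and satisfies $\nu(Z)\geq0$ along every barrier of the restriction of $\cF$ to every leaf.
\end{cor}

\begin{proof}
Plaques, and the positive sides of barriers inside plaques, are locally future sets. This gives the necessity. Conversely, if $Z$ is tangent to all leaves, each of its integral curves stays locally in a plaque, and is therefore an integral curve of the restriction of $Z$ to one leaf. On a leaf of positive dimension $\cF$ is bracket generating. It is also tame, since a real analytic parametrisation of a plaque is definable on small boxes. Theorem \ref{main} applies.
\end{proof}

\begin{rem}
The proofs of Lemma \ref{generic} and Theorem \ref{main} do not use the analyticity of the fields $X_w$. They hold for tame bracket generating families of class $C^\infty$, and the barriers they produce are still real analytic.
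\end{rem}

\subsection{Continuous curves}
Call a local real analytic function $h$ \emph{monotone} if $X_w(h)\geq0$ on its domain for all $w\in\cK$. The following result is part (3) of Theorem A.

\begin{theo}\label{curves}
A continuous curve $c$ in $\cN_\reg$ is shadowed if and only if, for every monotone function $h$, the function $h\circ c$ is non-decreasing on each interval where it is defined.
\end{theo}

\begin{proof}
The sets $\{h\geq\text{const.}\}$ are future sets, which gives the necessity. For the converse, let $A$ be a future set with $c(0)\in A$. By Lemma \ref{shadow} it suffices to show that $c(s)\in A$ for small $s>0$.

Take a small coordinate box $B_y\times B_z$ around $c(0)$ with $\cE=\ker dy$, and write $c=(y,z)$. By Proposition \ref{localduality}(i), $A$ is invariant under the fields $\pm\p/\p z^j$. So in the box it has the form $A'\times B_z$. If there are no coordinates $y$, we are done.

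The linear forms which are positive on $\widehat\cC(c(0))\setminus\{0\}$ fill a non-empty open set. As in the proof of Proposition \ref{localduality}(ii), each of them is monotone near $c(0)$. After a linear change of $y$ and a shrinking of the box, we may therefore assume that all coordinates $y^i$ are monotone. Put $\tau=\sum_iy^i$. On a short interval $[0,s_1]$ we then have $y(s)=\hat y(\tau(s))$, where $\hat y$ is a $1$-Lipschitz curve on $[\tau(0),\tau(s_1)]$.

Let $\tau$ be an interior point of this interval at which $\hat y$ is differentiable, and let $s$ be the last parameter with $\tau(s)=\tau$. Then $\hat y'(\tau)\in\widehat\cC(c(s))$. Otherwise Proposition \ref{localduality}(ii) would give a function $\xi(y)$, monotone near $c(s)$, which takes smaller values along $c$ immediately after $s$.

Let $\rho(\tau)=\dist(\hat y(\tau),A')$, attained at $a\in A'$. The covector $a-\hat y(\tau)$ is a normal to $A$ at $(a,z(s))$, so it is non-negative on $\widehat\cC(a,z(s))$. By (R2), this cone contains a vector within distance $L\rho(\tau)$ of $\hat y'(\tau)$. Hence, almost everywhere,
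\[
(\rho^2)'\leq2\langle\hat y-a,\hat y'\rangle\leq2L\rho^2 .
\]
Since $\rho$ is Lipschitz and vanishes initially, $\rho\equiv0$. So $c([0,s_1])\subset A$.
\end{proof}

\bigskip
\centerline{\large\it PART III}

\section{The Chow--Rashevski\u\i\ Theorem with drift}\label{chow}

\subsection{Proof of Theorem B}
We return to the system \eqref{system}. The passage from approximate to exact controllability is the usual one.

\begin{lem}\label{exact}
Assume the rank condition. Let $\Omega\subset\cQ$ be open, and suppose that every future set in $\cU=\bR\times\Omega$ has the form $I\times\Omega$, with $I\subset\bR$. Then $(t_1,q_1)\in\Att_\cU(t_o,q_o)$ for all $t_o<t_1$ and $q_o,q_1\in\Omega$.
\end{lem}

\begin{proof}
The closure of $\Att_\cU(t_o,q_o)$ in $\cU$ is a set $I\times\Omega$, with $I$ closed and $t_o\in I$. By invariance under $\bT_w$, the set $I$ contains a right neighbourhood of each of its points. So $I\supset[t_o,\infty)$. By Krener's Theorem for the fields $-\bT_w$, there is a non-empty open subset of $(t_o,\infty)\times\Omega$ from whose points $(t_1,q_1)$ is attainable in $\cU$. This open set meets $\Att_\cU(t_o,q_o)$.
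\end{proof}

\begin{proof}[Proof of Theorem B]
To obtain (2) from (1), subdivide the curve into arcs contained in small balls, and join consecutive subdivision points inside those balls. To obtain (1) from (2), approximate a path in $\Omega$ from $q_o$ to $q_1$. Clearly (1) implies (3).

Assume (3). If the rank condition fails at $(t_o,q_o)$, a plaque through this point has dimension at most $n$. It is transversal to the time slices, so it meets them in submanifolds of dimension less than $n$. Hence $r(T)=0$ for small $\Omega$ and $T$, against (3).

Suppose next that there is a non-trivial barrier, locally $\{h=0\}$. Being connected, it has a point $(t_o,q_o)$ at which $dh(v)<0$ for some unit vector $v\in\bR^n$. For small $\Omega$ and $T$, every state $q$ reachable at time $t_o+T$ inside $\Omega$ satisfies $h(t_o+T,q)\geq0$. On the other hand, for a large constant $\kappa$ we have $h(t_o+T,q_o+\kappa Tv)<0$ for all small $T>0$. So $r(T)\leq\kappa T$, again against (3). Thus (3) implies (4).

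A barrier is trivial exactly when its conormal vanishes on all $\p/\p q^i$. We also know that $\cE\subset\ker dt$. By Theorem \ref{main}, each of (4) and (5) is therefore equivalent to the following statement: the rank condition holds and the $2n$ fields $\pm\p/\p q^i$ are admissible.

If this is so and $\Omega$ is connected, each time slice of a future set in $\bR\times\Omega$ is open and closed in $\Omega$. It is then either empty or the whole of $\Omega$, and Lemma \ref{exact} gives (1).
\end{proof}

The same argument gives the Chow--Rashevski\u\i\ Theorem for families which are not symmetric, when the time is left free. Property (ii) below is the \emph{localized local controllability} of \cite{BCFS}.

\begin{cor}\label{freetime}
For a tame family $\cF$ on a real analytic manifold the following are equivalent:
\begin{enumerate}[label=\rm(\roman*),leftmargin=25pt]
\item $\Att_\cU(x)=\cU$ for every connected open set $\cU$ and every $x\in\cU$;
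\item $x$ is interior to $\Att_\cU(x)$ for every open set $\cU$ and every $x\in\cU$;
\item $\cF$ is bracket generating and has no barrier.
\end{enumerate}
\end{cor}

\begin{proof}
Clearly (i) implies (ii). Property (ii) fails at any point of a barrier or of a plaque of positive codimension, so it implies (iii). Under (iii), all $C^1$ fields are admissible by Theorem \ref{main}. Hence $\Att_\cU(x)$ is dense in the connected set $\cU$. By Krener's Theorem for $-\cF$, it meets the set of points from which a given target is attainable in $\cU$.
\end{proof}

\subsection{Two examples}

\begin{example}
Consider $\dot q=e_1+|q|^2w$, with $q,w\in\bR^n$ and $n\geq2$. The rank condition holds, since $[\p_1,[\p_1,|q|^2\p_i]]=2\p_i$. The conormal of a barrier vanishes on all $\p_i$ where $q\neq0$, and such points are dense in any hypersurface. So the system has the properties of Theorem B, although it has a single velocity at $q=0$.
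\end{example}

\begin{example}\label{nontame}
\emph{Tameness cannot be dropped from Theorems A and B, even if $f$ is real analytic in all variables.} Let $\gamma:\bR\to\bR$ be $1$-Lipschitz and of class $C^1$ on no interval. By Whitney's approximation theorem \cite{Wh}, there is a real analytic $f:\bR^3\to\bR$ with
\[
\big|f(t,q,w)-3-w\,(q-\gamma(t))\big|<1\qquad\text{everywhere}.
\]
Off the graph of $\gamma$, the function $f(t,q,\cdot)$ is unbounded above and below. A non-trivial barrier would therefore contain a smooth graph over a time interval, lying in the graph of $\gamma$. This is impossible, so all barriers are trivial. The rank condition holds, since a one-dimensional plaque would be a non-trivial barrier.

However, $f>2$ on the graph of $\gamma$, so $\{q\geq\gamma(t)\}$ is a future set. Thus $-\p_q$ is not admissible, and the system satisfies (4) of Theorem B but not (1).
\end{example}

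\section{The Kalman flag and the decision procedure}\label{kalman}

\subsection{Proof of Theorem C}
The fields of $\fg$ and their flows act on $\cN$ through the factor $\cQ$. The fields tangent to a hypersurface are closed under brackets, so each $\fg_j$ is a subalgebra. A larger family has fewer barriers, so by induction the flag \eqref{flag} is increasing.

The fields of $\cF_j$ are polynomial in the parameters $(Y,w)$, so $\cF_j$ is tame. It is bracket generating, because it contains $\cF_0=\{\bT_w\}$.

Let $A$ be a future set of $\cF_0$ in the whole of $\cN$. We claim that $A$ is invariant under every field of $\fg_j$, for all $j$. This is trivial for $j=0$. Assume it for $j$. Then $\Phi^Y_1(A)=A$ for $Y\in\fg_j$, so $A$ is invariant under $(\Phi^Y_1)_*\bT_w$. Hence $A$ is a future set of $\cF_j$. By Theorem \ref{main} the fields of $\fg_{j+1}$ are admissible for $\cF_j$, and the claim follows.

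If $\fg_\infty$ spans every tangent space of $\cQ$, the time slices of $A$ are thus open and closed. Lemma \ref{exact}, with $\Omega=\cQ$, proves the first assertion.

Now let $\fg=\bR^n$ consist of the constant fields. Then $\cF_j$ corresponds to the velocities $f(t,q+z,w)$, with $z\in\fg_j$ and $w\in\cK$.

For $f=Aq+Bw$, the conormals of the barriers of $\cF_j$ vanish on $A\fg_j+\operatorname{Im}B$. Conversely, if a linear form $\xi$ vanishes on this space, then $\xi(q)+t$ is monotone near $q=0$, and its level sets there are barriers. So
\[
\fg_{j+1}=A\fg_j+\operatorname{Im}B .
\]
Hence $\fg_\infty$ is the image of the Kalman matrix, and the converse is Kalman's theorem.

Finally, suppose that $\fg_\infty$ is the kernel of a linear form $y\neq0$. The family $\cF_j$ with $\fg_j=\fg_\infty$ has a non-trivial barrier, which is tangent to $\fg_\infty$. Near a suitable point it has the form $\{y=\varphi(t)\}$, with $t$ in an open interval $I$. The barrier inequality holds for all translates $f(t,q+z,w)$, $z\in\fg_\infty$. This means that the entire hypersurface $\{y=\varphi(t)\}\subset I\times\cQ$ is a barrier of the original system. One of its closed sides is a future set in $I\times\cQ$, so the system is not controllable on the subintervals of $I$. \qed

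\begin{example}
For $f=P(q)+Bw$, with $P$ homogeneous of odd degree and $\cK=\bR^m$, letting $z$ tend to infinity along lines gives $P(\fg_j)\subset\fg_{j+1}$. So Theorem C contains the sufficient condition of Jurdjevic and Kupka \cite{JK2} for such systems. It also decides cases that depend on a wall. For
\[
\dot x_1=w_1,\qquad\dot x_2=w_2,\qquad\dot y=x_1y+x_2^2+c,\qquad w\in\bR^2,
\]
the rank condition holds and $\fg_1=\langle\p_{x_1},\p_{x_2}\rangle$. A non-trivial barrier of $\cF_1$ must lie in $\{y=0\}$, and one exists exactly when $c\geq0$. So the system is controllable on every time interval if and only if $c<0$.
\end{example}

\subsection{Proof of Theorem D}
The rank condition is decided by a standard Noetherian argument (compare \cite{SKB}). Since $\cK$ is open, the $\bT_w$ span the same real vector space as the coefficients $Y_1,\dots,Y_p$ of the monomials in $w$. Let $M_k$ be the $\bQ[t,q]$-module generated by their brackets of length at most $k$. By Hilbert's basis theorem $M_{k+1}=M_k$ for some $k$, and Gr\"obner bases detect the first such $k$. This module is stable under all $\operatorname{ad}Y_i$, so it contains all brackets. That its generators have rank $n+1$ at every real point is a first-order sentence, which is decidable by Tarski's theorem.

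If the rank condition fails, so do the properties of Theorem B. Assume that it holds. The whole space $\bR^{1+n}$ is one tame chart, and all objects of \S\ref{cones} and Appendix \ref{appA} can be taken semialgebraic over the real algebraic numbers. The construction of $B_o$, $\cC$, $\cE$ and the walls uses finitely many operations of two kinds. One is to form a set given by a first-order formula; this covers cones, edges, derivatives, ranks and the set where (R2) holds locally. The other is to decompose a semialgebraic set into analytic cells on which given semialgebraic maps are analytic. Both are effective, by quantifier elimination and cylindrical stratification \cite[Ch.~5 and 11]{BPR}.

Condition (d) of Theorem \ref{main} is then a first-order formula in the coefficients of $Z$. This decides admissibility. Applied to $\pm\p/\p q^i$, it decides the properties of Theorem B. Applied to the semialgebraic family $\cF_j$ and to the constant fields $\pm v$, it describes $\fg_{j+1}$ as a semialgebraic set, from which a basis can be computed. The flag is stationary after at most $n$ steps. \qed

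\section{An application and some open questions}\label{applications}

\subsection{The controlled Chaplygin sleigh}
A principal application in \cite{GSZ2} is the small-time local controllability of the controlled Chaplygin sleigh near its equilibria. We show that, when the velocity of the moving mass is an unrestricted control, the sleigh has all the properties of Theorem B.

The model is that of \cite{OZ}. A planar body of mass $M$ and moment of inertia $J$ has a blade at its centre of mass $(x,y)$, with direction $\theta$. A point mass $\mu$ has coordinates $(a,b)$ in the body frame. Let $v$ and $\omega$ be the speed and the angular velocity of the body, and put $u=a\omega+\dot b$. The total momentum along the blade and the total angular momentum about $(x,y)$ are
\[
p=Mv+\mu(v-b\omega+\dot a),\qquad\ell=J\omega+\mu au-b(p-Mv).
\]
The state is $(x,y,\theta,a,b,p,\ell)\in\bR^7$, the control is $w=(\dot a,\dot b)\in\bR^2$, and
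\begin{equation}\label{sleigh}
\dot x=v\cos\theta,\quad\dot y=v\sin\theta,\quad\dot\theta=\omega,\quad\dot p=\mu u\omega,\quad\dot\ell=-\mu uv .
\end{equation}

Put $\alpha=M/J$, $\beta=\mu/J$, $\gamma=1+M/\mu$ and $\omega_o=(\ell+bp)/J$. The relations above give
\[
\omega=\omega_o-\alpha bv-\beta au,\qquad\dot a=b\omega-\gamma v+p/\mu,\qquad\dot b=u-a\omega .
\]
At each state, the affine map $(v,u)\mapsto(\dot a,\dot b)$ has determinant $-(\gamma+\alpha b^2+\beta\gamma a^2)\neq0$. So the system is quadratic in $w$ with real analytic coefficients, hence tame, and its velocities can be parametrised by $(v,u)\in\bR^2$. With $e=\cos\theta\,\p_x+\sin\theta\,\p_y$ and $R=\p_\theta+b\p_a-a\p_b$, the space-time velocities are
\begin{equation}\label{velocities}
Y_0+vY_1+u\,(Y_2+\mu\omega_o\p_p)+uv\,Y_3+u^2Y_4,
\end{equation}
where $Y_0=\p_t+\omega_oR+(p/\mu)\p_a$ and
\[
Y_1=e-\gamma\p_a-\alpha bR,\quad Y_2=\p_b-\beta aR,\quad Y_3=-\mu(\p_\ell+\alpha b\,\p_p),\quad Y_4=-\mu\beta a\,\p_p .
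\]
The following lemma is proved in Appendix \ref{appB}.

\begin{lem}\label{five}
The Lie algebra generated by $Y_1$ and $Y_2$ spans $\langle\p_x,\p_y,\p_\theta,\p_a,\p_b\rangle$ at every point.
\end{lem}

\begin{prop}
For all $M,J,\mu>0$, every continuous curve $[t_o,t_1]\to\bR^7$ is a uniform limit of solutions of \eqref{sleigh} with the same endpoints. In particular, the sleigh is globally controllable in any time.
\end{prop}

\begin{proof}
The coefficients of the polynomial \eqref{velocities} are tangent to all leaves, and so is $[Y_1,Y_4]=\mu\beta(\gamma+\alpha b^2)\p_p$. Hence $Y_0$, $Y_1$, $\p_p$, $\p_\ell$ and $Y_2$ are tangent to all leaves. By Lemma \ref{five} the rank condition holds.

Let $(\Sigma,\nu)$ be a barrier. Since \eqref{velocities} is affine in $v$ for each $u$, the fields $Y_1$ and $Y_3$ are tangent to $\Sigma$. So is their bracket $[Y_1,Y_3]=-\mu\alpha^2ab\,\p_p$. No open piece of $\Sigma$ lies in $\{ab=0\}$, because $\dot a$ and $\dot b$ take both signs. By continuity $\nu(\p_p)=0$ on $\Sigma$, and then $\nu(\p_\ell)=0$.

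The value of $\nu$ on \eqref{velocities} is now affine in $u$, so $Y_2$ is tangent to $\Sigma$ as well. By Lemma \ref{five}, $\Sigma$ is trivial. Theorem B applies.
\end{proof}

\subsection{Open questions}
Theorem \ref{curves} describes the shadowed curves only in $\cN_\reg$. We do not know a criterion for a single curve contained in the singular set. It is also natural to ask whether Theorem B has a parametric version, in which continuous families of curves are approximated by continuous families of solutions. Finally, our proofs give no bound on the controls. For systems polynomial in $w$, one may ask whether controls of size $\ve^{-k}$, for some $k$, always suffice to follow a Lipschitz curve within distance $\ve$.

\appendix
\bigskip
\centerline{\large\it APPENDIX}

\section{Proof of Lemma \ref{generic}}\label{appA}

We work in the tame chart $B$. To \emph{shrink} an open definable set means to replace it by an open dense definable subset. We start from $B_o=B$ and shrink it finitely many times.

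\emph{Condition {\rm(R1)}.} Suppose that $\cE_k$ is a definable field of subspaces on $B_o$. By Carath\'eodory's theorem, each element of $\cone\{X_w(x)\}$ is a non-negative combination of at most $N$ generators. So $\cC_k$ and $\cL_k$ are definable, and so is the orthogonal projector $\Pi(x)$ onto $\cL_k(x)$.

By (O1) we can shrink $B_o$ so that $\Pi$ is real analytic. Its rank equals its trace, and is therefore locally constant. Its columns are definable real analytic generators of $\cL_k$.

Let $\cL^{(j)}$ be spanned by the brackets of length at most $j$ of these columns. Shrink $B_o$ so that $\cL^{(1)},\dots,\cL^{(N+1)}$ have locally constant ranks. Near each point two consecutive terms coincide, and from there on the sequence is stationary. Hence $\cE_{k+1}=\cL^{(N+1)}$ is a definable real analytic distribution of locally constant rank. Doing this for $k=0,\dots,N$ gives (R1) near every point of $B_o$.

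\emph{Condition {\rm(R2)}.} This is an instance of the generic regularity of tame set-valued maps (compare \cite{DP}); we give a direct proof. Let $D\subset\bR^N$ be the open unit ball and put
\[
g(x,v)=\dist(v,\cC(x)),\qquad(x,v)\in B_o\times D .
\]
This function is definable, takes values in $[0,1]$ and is $1$-Lipschitz in $v$. By (O3) we may assume that it is continuous. By (O1) it is $C^1$ on an open dense definable set $W\subset B_o\times D$. Define
\[
\Lambda(x)=\sup\big(\{0\}\cup\{|\p_xg(x,v)|:(x,v)\in W\}\big)\in[0,\infty].
\]

We claim that the definable set $\{\Lambda=\infty\}$ has empty interior. Suppose it contains an open box. By (O2) there is a definable map $v(x,s)$, for $x$ in this box and $s>0$, such that
\[
(x,v(x,s))\in W,\qquad|(\p_xg)(x,v(x,s))|>s .
\]
By cell decomposition, $v$ is $C^1$ on $B'\times(s_o,\infty)$, for some smaller bounded box $B'$ and some $s_o$. Put $G(x,s)=g(x,v(x,s))$. The chain rule and $|\p_vg|\leq1$ give
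\begin{equation}\label{large}
|\p_xG(x,s)|+|\p_xv(x,s)|>s\qquad\text{on }B'\times(s_o,\infty).
\end{equation}
On the other hand, $G$ and the components of $v$ are bounded by $1$. By (O2), for fixed $s$, their restrictions to the coordinate segments of $B'$ have a number of intervals of monotonicity which is bounded independently of $s$ and of the segment. Their variations on these segments are thus uniformly bounded. So the integral over $B'$ of the left side of \eqref{large} is bounded independently of $s$. This contradiction proves the claim.

We can therefore shrink $B_o$ so that $\Lambda$ is finite and continuous. Let $B'$ be a ball with compact closure in $B_o$. On the convex set $B'\times D$, the continuous function $g$ has bounded gradient outside a nowhere dense definable set. Almost every segment meets that set in finitely many points. Hence $g$ is Lipschitz on $B'\times D$, with some constant $L$.

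For $x,x'\in B'$ and $v\in\cC(x)\cap D$ we obtain $\dist(v,\cC(x'))\leq L|x-x'|$. Condition (R2) follows by homogeneity in $v$. \qed

\section{Proof of Lemma \ref{five}}\label{appB}

The fields $Y_1,Y_2$ involve only the variables $(x,y,\theta,a,b)$, so we regard them as fields on $\bR^5$. Put $e'=-\sin\theta\,\p_x+\cos\theta\,\p_y$. We have
\[
[R,e]=e',\qquad[R,\p_a]=\p_b,\qquad[R,\p_b]=-\p_a .
\]
From these relations,
\[
H:=[Y_1,Y_2]=\big(c_o+\alpha\beta(a^2+b^2)\big)R+\alpha b\,\p_a+\beta a\,(e'-\gamma\p_b),\qquad c_o:=\alpha+\beta\gamma>0 .
\]
At the points with $a=b=0$ we obtain
\begin{gather*}
Y_1=e-\gamma\p_a,\qquad Y_2=\p_b,\qquad H=c_o\p_\theta,\\
[Y_2,H]=(c_o+\alpha)\p_a,\qquad[Y_1,H]=(c_o+\beta\gamma)(\gamma\p_b-e').
\end{gather*}
These five vectors are linearly independent.

The projections of $Y_1$ and $Y_2$ on the $(a,b)$-plane are everywhere independent, since their determinant is $-(\gamma+\alpha b^2+\beta\gamma a^2)$. The segment from any $(a,b)$ to the origin can therefore be lifted, from any initial point, to a curve tangent to $\langle Y_1,Y_2\rangle$: first $\theta$, and then $x$ and $y$, are obtained by quadratures. So every leaf of $\{Y_1,Y_2\}$ contains a point with $a=b=0$. By Nagano's Theorem all leaves have dimension five. \qed

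\end{document}
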